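\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\kl}{kl}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}

\title{Stable but Wrong?\\ An Asymptotically Sharp Bootstrap Bound on\\ Misordered Pairs in Leaderboards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap rank intervals are miscalibrated when models are nearly tied. This leaves open whether a leaderboard can be stable under resampling and yet far from the true ordering. We determine how far it can be. Consider $J$ models scored on $N$ i.i.d.\ bounded tasks, with $\log J=o(N)$ and a fixed positive lower bound on the variance of each pairwise score difference. Mean scores and dependence among models are otherwise arbitrary. Draw $B$ resamples of $m\le N$ tasks, with $m\to\infty$ and $m/N\to\rho$, and record the largest number of pairs that one resample reverses. We prove that $c$ times this number is an asymptotically valid upper confidence bound on the number of misordered pairs whenever
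\[
c>c_*(\rho)=\frac{\pi}{2\arctan(\rho^{-1/2})}
\]
and $B$ exceeds a constant that does not depend on $J$. For $c<c_*(\rho)$ and any fixed $B$, worst-case coverage tends to zero as $N$ and $J$ grow. The critical factor is 2 for the standard bootstrap and 1 when $m=o(N)$. With a larger absolute factor, the bound extends to top-$k$ errors, Spearman's distances, Ulam's distance, and the largest rank error. For pass/fail tasks and $m\le N/2$, we also prove finite-sample bounds with no condition on $J$ or on the variances. Their failure probability decays exponentially in $N/m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reader of a leaderboard wants to know how much of its ordering is wrong. What the reader can compute is how much of the ordering changes when the tasks are resampled. The second quantity has long been reported in place of the first \citep{gs96}. For language models, \citet{xu26} propose to publish it in a report called RULER, which includes a rank probability matrix (RPM) and rank intervals from an $m$-out-of-$N$ bootstrap. Their theory covers a fixed number of models whose means are either exactly equal or separated by fixed gaps. Their main example has 173 models on 500 tasks, with many gaps comparable to the sampling noise. They claim no simultaneous confidence coverage for the rank intervals.

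Earlier work gives reasons for caution in this regime. Bootstrap rank intervals undercover near ties \citep{hm09,xsz09,mog24}, and \citet{alm17} recommend against using the bootstrap for ranks. The usual valid alternatives test pairs of models with a correction for multiplicity \citep{mog24,nb26,kh26}. They do not say what the resampled rankings themselves imply about the truth. The closest positive result we know is that of \citet{hm09}. For particular configurations of many closely spaced means, they show that the standard bootstrap finds the right order of magnitude for the length of a rank interval, but the wrong constant. It is not evident that any constant works in general. The published ranking and its resamples share the same luck, and with many correlated models that luck might produce a large set of errors that resampling rarely disturbs.

We show that a constant does exist, and we identify it for the number of misordered pairs. For i.i.d.\ bounded tasks with nondegenerate pairwise differences and $\log J=o(N)$, the standard bootstrap asymptotically understates this number by a factor of at most 2, provided that we read off the most distant of sufficiently many resamples. The number of resamples needed does not grow with the number of models. To our knowledge, this is the first coverage guarantee for bootstrap rankings that is uniform over near ties, dependence, and a growing model pool. Appendix~\ref{app:related} discusses related results and credits the tools we use.

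\textbf{Contributions.}
We study the distance between the published and true rankings in place of the distribution of a single rank. This leads to three results.

\begin{itemize}[leftmargin=*,nosep]
\item \textbf{The critical inflation factor.} Under the conditions above, worst-case asymptotic coverage has a threshold at $c_*=\pi/(2\arctan\sqrt{N/m})$. Above it, any confidence level is reached with a bounded number of resamples. Below it, worst-case coverage is zero for every fixed number of resamples (Theorem~\ref{thm:sharp}).
\item \textbf{Other errors and finite samples.} With larger constants and no restriction on $J$, the bootstrap bounds a broad class of ranking distances (Theorem~\ref{thm:general}). For pass/fail tasks and $m\le N/2$, the RPM alone gives finite-sample bounds on the total rank error and on the number of wrong entries in a top-$k$ list (Theorem~\ref{thm:finite}).
\item \textbf{Guidance on the resample size.} After inflation by $c_*$, the limiting expected contribution of each pair is smallest at $m=N$ (Proposition~\ref{prop:size}). By this criterion, the standard bootstrap is preferable to every smaller resample size.
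\end{itemize}

\section{Model, Bootstrap, and Theory}\label{sec:model}

We use the sampling model of \citet{xu26} without their assumption of exact tiers. Proofs are collected in Appendix~\ref{app:proofs}.

Model $j$ receives the score $Y_{ij}\in[0,1]$ on task $i$. The $N$ rows of this matrix are i.i.d.\ from a distribution $P$ on $[0,1]^J$, and $\tau_j=\E Y_{ij}$. A \emph{ranking} is a bijection $r$ from models to positions, with position 1 the best. The true ranking $r^\circ$ is any fixed ranking that sorts the $\tau_j$. When true means are tied, our upper bounds hold for each choice of $r^\circ$. The published ranking $\hat r$ sorts the sample means and breaks ties by a fixed priority order.

\subsection{Ranking error and the bootstrap radius}

A resample consists of $m$ rows drawn with replacement. Its ranking $r^*$ sorts the resample means and breaks ties by a fresh, uniformly random priority order. We write $\Pr_*$ and $\E_*$ for probability and expectation given the data, and $r^{(1)},\dots,r^{(B)}$ for conditionally independent copies of $r^*$.

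\paragraph{Ranking error.}
Fix weights $w_e\ge0$ on the pairs $e=\{j,h\}$ of models. The weighted Kendall distance is
\[
K_w(r,r')=\sum_e w_e\,\one\{r\text{ and }r'\text{ order the pair }e\text{ differently}\}.
\]
With unit weights, $K_w(\hat r,r^\circ)$ counts the misordered pairs. Other weights restrict attention to comparisons of interest, such as those between different vendors.

\paragraph{Bootstrap radius and RPM.}
For a pseudometric $d$ on rankings, define
\[
\hat D_B(d)=\max_{1\le b\le B}d(\hat r,r^{(b)}),\qquad \hat R_{jk}={\Pr}_*\{r^*(j)=k\}.
\]
We call $\hat D_B(d)$ the \emph{bootstrap radius}. The matrix $\hat R$ is the RPM in the limit of infinitely many resamples.

\subsection{Theoretical properties}

The asymptotic results use two assumptions.

\begin{assumption}[Nondegenerate comparisons]\label{a:var}
For a fixed $\sigma\in(0,1/2]$, we have $\Var(Y_{ij}-Y_{ih})\ge\sigma^2$ for all $j\ne h$.
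\end{assumption}

\begin{assumption}[Resample size]\label{a:m}
As $N\to\infty$, we have $m\le N$, $m\to\infty$, and $m/N\to\rho\in[0,1]$.
\end{assumption}

Assumption~\ref{a:var} excludes near duplicates. It allows a singular covariance matrix and any gaps between means, and $P$ may change with $N$. Let $\mathcal P(J)$ be the set of distributions with at most $J$ models that satisfy it. Put
\[
\vartheta=\arctan(\rho^{-1/2})\in[\pi/4,\pi/2],\qquad c_*(\rho)=\frac{\pi}{2\vartheta}\in[1,2].
\]

\begin{theorem}[Critical inflation factor]\label{thm:sharp}
Suppose that Assumption~\ref{a:m} holds, $J_N\to\infty$, and $\log J_N=o(N)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $c>c_*(\rho)$ and $\alpha\in(0,1)$, there is $B_0=B_0(c,\alpha,\rho,\sigma)$ such that, for all $B\ge B_0$,
\[
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(J_N)}\ \inf_{w}\ \Pr\bigl\{K_w(\hat r,r^\circ)\le c\,\hat D_B(K_w)\bigr\}\ge1-\alpha.
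\]
\item For every $c<c_*(\rho)$ and every fixed $B$, the same infimum tends to zero. This remains true with unit weights, pass/fail scores, independent models, and distinct means.
\end{enumerate}
\end{theorem}

Since the radius increases with $B$, coverage in part (a) tends to one along any sequence $B\to\infty$, however slow. In the regime $m=o(N)$ of \citet{xu26}, the truth is then at most $1+\varepsilon$ times as far from the published ranking as the most distant resample. The theorem allows far more models than a joint Gaussian approximation does. Over rectangles, such an approximation can fail once $\log J$ reaches order $N^{1/3}$ \citep{fk21}.

The constant comes from a single tied pair. The data misorder it with limiting probability $1/2$, and a resample reverses it with limiting probability $\vartheta/\pi$. The work lies in showing that no dependence among pairs can make this ratio worse. For nearly tied pairs, we split the noise into a bounded number of common factors and a weakly correlated remainder. The remainder averages out. The factors may push many pairs in the wrong direction, but a resample undoes that push with probability bounded away from zero. Well-separated pairs are rarely misordered, yet they may be numerous enough to dominate the error. We show that their errors are greatly outnumbered by near misses, which the bootstrap does detect.

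\subsection{Other distances and finite samples}

A model can move in rank without being compared with any one fixed competitor. The next definition identifies distances whose errors can nevertheless be traced to pairs.

\begin{definition}[Witness constant]\label{d:wit}
A pseudometric $d$ has \emph{witness constant} $\kappa\ge1$ if the following holds for all rankings $r,r^\circ$ with $d(r,r^\circ)>0$. There is a probability vector $\omega$, supported on pairs that $r$ and $r^\circ$ order differently, such that
\[
K_\omega(r,r')\le\kappa\,\frac{d(r,r')}{d(r,r^\circ)}\qquad\text{for every ranking }r'.
\]
We call $\omega$ a \emph{witness} for $(r,r^\circ)$.
\end{definition}

\begin{proposition}[Distances with bounded witness constants]\label{prop:wit}
For every $J$:
\begin{enumerate}[label=(\alph*),nosep]
\item Every $K_w$ has witness constant 1.
\item Ulam's distance, the fewest models whose removal makes two orderings agree, has witness constant 2.
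\item Let $\phi$ be monotone, and let $\|\cdot\|$ be a norm invariant under permutations and sign changes of coordinates. Then $d(r,r')=\|\phi\circ r-\phi\circ r'\|$ has witness constant 3. For the $\ell_1$ and $\ell_\infty$ norms, it has witness constant 2.
\end{enumerate}
\end{proposition}

With $\phi(s)=s$, part (c) covers Spearman's footrule, Spearman's $\ell_2$ distance, and the largest rank error. With $\phi(s)=\one\{s>k\}$ and the $\ell_1$ norm, the distance is twice the number of wrong entries in a top-$k$ list.

\begin{theorem}[General ranking distances]\label{thm:general}
Suppose that Assumption~\ref{a:m} holds. For every $\alpha\in(0,1)$, there is $B_0(\alpha)$ such that, for all $B\ge B_0(\alpha)$,
\[
\liminf_{N\to\infty}\ \inf\ \Pr\bigl\{d(\hat r,r^\circ)\le40\kappa\,\hat D_B(d)\bigr\}\ge1-\alpha.
\]
The infimum is over all $J$, all $P\in\mathcal P(J)$, and all $d$ with witness constant $\kappa$.
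\end{theorem}

For the largest rank error, this is a simultaneous confidence band for all $J$ ranks. The factor $40\kappa$ is crude, so the theorem is a statement about order of magnitude. Smaller resamples permit explicit finite-sample bounds. Write $\kl(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$.

\begin{theorem}[Finite-sample bounds]\label{thm:finite}
Let $J$ and $P$ be arbitrary, and let $M=\lfloor N/m\rfloor\ge2$. Suppose that $r^*$ orders each pair as $r^\circ$ does with unconditional probability at least $p\in(0,1)$. Let $0<u<p$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $d$ has witness constant $\kappa$, then with probability at least $1-e^{-(M-1)\kl(u,p)}$,
\[
d(r,r^\circ)\le\frac{2\kappa+1}{u}\,\E_*d(r,r^*)\qquad\text{for every ranking }r.
\]
\item If $p=1/2$ and $d=K_w$, the same statement holds with the factor $1/u$ and probability at least $1-2e^{-M\kl(u,1/2)}$.
\item Every pass/fail benchmark satisfies the hypothesis with $p=1/2$. Under Assumption~\ref{a:var}, bounded scores satisfy it with $p=1/2-6/(\sigma\sqrt m)$ when this is positive.
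\end{enumerate}
\end{theorem}

Because the bound holds for all $r$ at once, it covers any ordering chosen from the data, including one based on bias-adjusted scores. For pass/fail tasks and a prespecified $k$, each of the following holds with probability at least $1-e^{-(M-1)\kl(u,1/2)}$:
\[
\sum_j|\hat r(j)-r^\circ(j)|\le\frac5u\sum_{j,s}\hat R_{js}\,|s-\hat r(j)|,
\qquad
\#\{j:\hat r(j)\le k<r^\circ(j)\}\le\frac5u\sum_{j:\,\hat r(j)\le k}\ \sum_{s>k}\hat R_{js}.
\]
Thus the RPM has a frequentist interpretation without exact tiers or a fixed model pool.

As $m/N\to0$, part (b) permits any factor above 2, and this is optimal for bounds based on the mean distance. For two independent fair-coin models and $m\to\infty$, the published order is wrong with probability tending to $1/2$, while $\E_*K_w(\hat r,r^*)\to1/2$ in probability under unit weight.

\section{Implications for Leaderboard Reports}\label{sec:impl}

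\subsection{Size of the bound and choice of resample size}

Table~\ref{tab:c} evaluates the critical factor. Smaller resamples need less inflation, but they also reverse more pairs. The next result compares these effects. Let $\Delta_e=|\tau_j-\tau_h|$, and let $s_e$ be the standard deviation of $Y_{ij}-Y_{ih}$.

\begin{table}[h]
\centering\small
\caption{The critical factor falls from 2 to 1 as the resample shrinks.}\label{tab:c}
\begin{tabular}{@{}lccccc@{}}
\toprule
$m/N$ & 1 & $268/500$ & $1/3$ & $1/10$ & $\to0$\\
\midrule
$c_*$ & 2 & 1.67 & 1.5 & 1.24 & 1\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textit{Notes.} The ratio $268/500$ is the one that \citet{xu26} use for SWE-bench Verified.}
\end{table}

\begin{proposition}[Size of the bootstrap distance]\label{prop:size}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For every $P$, with $n=mN/(m+N)$, we have $\E\hat D_B(K_w)\le\sum_ew_e\min\{1,(B+1)e^{-n\Delta_e^2/2}\}$.
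\item Under Assumptions~\ref{a:var} and~\ref{a:m}, suppose that $\sqrt N\Delta_e/s_e\to\theta<\infty$. The probability that a resample reverses the published order of $e$ has a limit $F(\theta,\rho)$. The product $c_*(\rho)F(\theta,\rho)$ is nonincreasing in $\rho$, and strictly decreasing if $\theta>0$. At $\rho=1$ it equals $2q(1-q)$, where $q=\Phi(-\theta/\sqrt2)$.
\end{enumerate}
\end{proposition}

In part (a), $B+1$ takes the place that the number of pairs has in a Bonferroni correction. In part (b), $q\le1/2$ is the limiting probability that a benchmark with $N/2$ tasks misorders the pair. Pair by pair, twice the mean distance under the standard bootstrap therefore lies between one and two times the error of a benchmark of half the size.

\subsection{What the bootstrap does not certify}

These guarantees do not transfer to individual rank intervals. In the example that proves Theorem~\ref{thm:sharp}(b), the limiting law of the RPM is exchangeable across models. At most ten rows can place mass $0.1$ on position 1. The central 80\% interval of the best model thus covers its rank with limiting probability at most $10/J$.

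Some condition on the distance is also needed in Theorem~\ref{thm:finite}. Let $N$ and $m$ be odd. Let two models score $\xi_i$ and $1-\xi_i$ for fair coins $\xi_i$, and let the others have constant scores $1/2+j\varepsilon$, where $1\le j\le J-2$ and $0<J\varepsilon<1/(2N)$. The hypothesis holds with $p=1/2$. The two random models are truly last, but they occupy the two ends of the published ranking and of every resample. Every other row of the RPM is a point mass at a wrong position. The number of models at a wrong position is at least $J-2$, although no resample moves more than two. Likewise, the metric $\sum_j|r(j)-r'(j)|^a$ with $0<a<1$ has error at least $J-2$ and radius at most $2J^a$.

\section{Conclusion}

The bootstrap can misstate the uncertainty in one model's rank and still measure the error of the whole ordering. Under the conditions of Theorem~\ref{thm:sharp}, the factor by which its radius can understate the number of misordered pairs is exactly $\pi/(2\arctan\sqrt{N/m})$ in the limit. The radius can be computed from the resamples that a report such as RULER already draws.

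\paragraph{Scope and Limitations.}
The value of $B_0$ in our proofs is very large, and we do not claim that a customary number of resamples attains a given level at the critical factor. The constants for distances other than $K_w$ are not claimed to be sharp, and we report no numerical experiments. Weights and distances must be chosen before seeing the data, so the results do not cover data-dependent tier boundaries. Clustered tasks and models tuned on the benchmark lie outside the sampling model.

\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:proofs} first proves a bound with additive error, then removes the additive term to obtain Theorem~\ref{thm:sharp}, and then proves the remaining results in order. Appendix~\ref{app:related} covers related work.

\section{Proofs of the Main Results}\label{app:proofs}

For a pair $e=\{j,h\}$ with $r^\circ(j)<r^\circ(h)$, put
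\[
X_{ie}=Y_{ih}-Y_{ij}\in[-1,1],\qquad S_e=\sum_{i=1}^NX_{ie}.
\]
Then $\E X_{ie}=-\Delta_e\le0$. The pair is misordered if $S_e>0$ and correctly ordered if $S_e<0$. Write $\zeta=1/c_*(\rho)=2\vartheta/\pi\in[1/2,1]$.

Besides the inequalities of Hoeffding and Berry--Esseen, the latter with constant 1, we use four standard facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If $V\in[0,1]$ and $\eta\in(0,1)$, then $\Pr(V\ge\E V-\eta)\ge\eta$.
\item If $(T,T')$ is bivariate normal with correlation $t$, then $|\mathrm{Cov}(f(T),g(T'))|\le|t|$ whenever $|f|,|g|\le1$ \citep{geb41}.
\item Let $\Ent(V)=\E V\log V-\E V\log\E V$. For a bounded nonnegative function $V$ of independent variables, $\Ent(V)\le\sum_i\E\Ent_i(V)$, where $\Ent_i$ integrates over variable $i$ alone \citep[Chapter~4]{blm13}.
\item Let $x,y\ge0$ be vectors. If, for every $t$, the $t$ largest entries of $x$ sum to at most the $t$ largest entries of $y$, then $\|x\|\le\|y\|$ for every norm as in Proposition~\ref{prop:wit}(c) \citep[Chapter~IV]{bha97}.
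\end{enumerate}

\subsection{A Gaussian bound with additive error}

\begin{lemma}[One comparison]\label{l:one}
Let $T\sim\mathcal N(z,s^2)$ with $z\le0$ and $0\le s\le1$, and let $W\sim\mathcal N(0,1)$ be independent of $T$. For every real $b$,
\[
\Pr\bigl(\one\{T>0\}\ne\one\{\sqrt\rho\,T+W>b\}\bigr)\ge\zeta\Pr(T>0).
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Otherwise, $T$ and $V=\sqrt\rho\,T+W$ are affine functions of a standard Gaussian vector in the plane, and their gradients form an angle $\psi\in[\vartheta,\pi/2]$. Obtain $T'$ by reflecting the gradient of $T$ across that of $V$. Since $(T',V)$ has the law of $(T,V)$, twice the left side is at least $\Pr(\one\{T>0\}\ne\one\{T'>0\})$.

On each circle about the origin, $\{T>0\}$ is an arc of length $\ell\le\pi$, measured in angle, and $\{T'>0\}$ is its rotation by $2\psi\le\pi$. Their symmetric difference has length $2\min(\ell,2\psi)\ge2\zeta\ell$. Integrating over the radius proves the claim.
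\end{proof}

\begin{lemma}[Arbitrarily correlated comparisons]\label{l:gauss}
For every $\varepsilon\in(0,1)$, there is $\beta=\beta(\varepsilon)>0$ with the following property. Take finitely many unit vectors $v_e$, numbers $\theta_e\le0$, and weights $\omega_e\ge0$ with $\sum_e\omega_e\le1$. For independent standard Gaussian vectors $Z,Z'$, set
\[
T_e=\theta_e+\langle v_e,Z\rangle,\qquad T_e^*=\sqrt\rho\,T_e+\langle v_e,Z'\rangle,
\]
and let $L=\sum_e\omega_e\one\{T_e>0\}$ and $D=\sum_e\omega_e\one\{T_eT_e^*<0\}$. Then, with probability at least $1-\varepsilon$,
\[
\Pr(D\ge\zeta L-\varepsilon\mid Z)\ge\beta.
\]
\end{lemma}

\begin{proof}
We choose $\delta\le1/16$ and $\Lambda\ge1$ at the end. The matrix $\sum_e\omega_ev_ev_e^\top$ has trace at most 1. Let $\Pi$ project onto its eigenspaces with eigenvalues above $\delta$, and put
\[
G=\Pi Z,\qquad g_e=\langle v_e,G\rangle,\qquad u_e=v_e-\Pi v_e,\qquad z_e=\theta_e+g_e.
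\]
The rank of $\Pi$ is at most $1/\delta$, and the squares of the remaining eigenvalues sum to at most $\delta$. Hence
\begin{equation}\label{e:spec}
\E|G|^2\le1/\delta,\qquad\sum_{e,f}\omega_e\omega_f\langle u_e,u_f\rangle^2\le\delta.
\end{equation}
Given $G$, we have $T_e\sim\mathcal N(z_e,|u_e|^2)$.

Let $\tilde D$ be the value of $D$ when $Z'$ is replaced by $Z'-\Lambda G$. Then
\[
H:=\E[\tilde D\mid Z]-\zeta L=\sum_e\omega_e\xi_e,\qquad\xi_e=\xi(T_e,g_e),
\]
almost surely, where
\[
\xi(t,g)=\begin{cases}\Phi(\Lambda g-\sqrt\rho\,t)-\zeta,&t>0,\\ \Phi(\sqrt\rho\,t-\Lambda g),&t\le0.\end{cases}
\]
Note that $|\xi|\le1$ and that $\xi$ is 1-Lipschitz in $t$ on each half-line.

\medskip\noindent\emph{1. The conditional mean of $H$ is nearly nonnegative.}
Put $\lambda=\Lambda^{-1/2}$. If $z_e\le0$, Lemma~\ref{l:one} with $b=\Lambda g_e$ gives $\E[\xi_e\mid G]\ge0$.

If $z_e\ge\lambda$, then $g_e\ge\lambda$ because $\theta_e\le0$. Thus $\xi_e\ge-\Phi(\sqrt\rho\,T_e-\sqrt\Lambda)$, and $\E\Phi(\sqrt\rho\,T_e-\sqrt\Lambda)\le\Phi(-\sqrt{\Lambda/2})$.

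It remains to consider $0<z_e<\lambda$. When $|u_e|^2\le1/2$, the variable $z_e$ has variance at least $1/2$, so this case has probability at most $\lambda$. When $|u_e|^2>1/2$, the conditional law of $T_e$ is within total variation $\lambda$ of $\mathcal N(0,|u_e|^2)$, and Lemma~\ref{l:one} gives $\E[\xi_e\mid G]\ge-2\lambda$. Writing $x_-=\max(-x,0)$, we conclude that
\[
\E\bigl(\E[H\mid G]\bigr)_-\le2\Lambda^{-1/2}+\Phi(-\sqrt{\Lambda/2}).
\]

\noindent\emph{2. $H$ is close to its conditional mean.}
First consider the indices with $|u_e|\ge\delta^{1/8}$. By (F2), Cauchy--Schwarz, and \eqref{e:spec}, their contribution to $H$ has conditional variance at most
\[
\delta^{-1/4}\sum_{e,f}\omega_e\omega_f|\langle u_e,u_f\rangle|\le\delta^{1/4}.
\]
For any other index, $z_e$ has variance at least $1/2$ and is independent of $T_e-z_e=\langle u_e,Z\rangle$. Therefore
\[
\E|\xi_e-\xi(z_e,g_e)|\le\E|\langle u_e,Z\rangle|+2\Pr(|z_e|\le|\langle u_e,Z\rangle|)\le3\delta^{1/8}.
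\]
Since $\xi(z_e,g_e)$ is a function of $G$, this gives $\E|\xi_e-\E[\xi_e\mid G]|\le6\delta^{1/8}$. In total, $\E|H-\E[H\mid G]|\le7\delta^{1/8}$.

\medskip\noindent\emph{3. Removing the shift.}
Choose $\Lambda$ and $\delta$, depending only on $\varepsilon$, so that steps 1 and 2 give $\E H_-\le\varepsilon^2/4$. By Markov's inequality, with probability at least $1-\varepsilon$ we have both $H\ge-\varepsilon/2$ and $|G|^2\le2/(\delta\varepsilon)$. For such $Z$, (F1) yields $\Pr(\tilde D\ge\zeta L-\varepsilon\mid Z)\ge\varepsilon/2$.

For any vector $x$ and measurable set $A$, Cauchy--Schwarz applied to the likelihood ratio gives $\Pr(Z'+x\in A)^2\le e^{|x|^2}\Pr(Z'\in A)$. Taking $x=-\Lambda G$ proves the lemma with $\beta=(\varepsilon/2)^2\exp\{-2\Lambda^2/(\delta\varepsilon)\}$.
\end{proof}

\subsection{Transfer to bounded tasks}

\begin{lemma}[Additive bound for any number of models]\label{l:add}
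Suppose that Assumption~\ref{a:m} holds. For every $\varepsilon\in(0,1)$, there is $B_1(\varepsilon)$ such that, for all $B\ge B_1(\varepsilon)$,
\[
\limsup_{N\to\infty}\ \sup\ \Pr\bigl\{\zeta K_\omega(\hat r,r^\circ)>\hat D_B(K_\omega)+\varepsilon\bigr\}\le\varepsilon.
\]
The supremum is over all $J$, all $P\in\mathcal P(J)$, and all probability vectors $\omega$ on pairs.
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/3$ and choose $B_1$ with $(1-\beta(\eta))^{B_1}\le\eta$. It suffices to treat $B=B_1$. Take any sequence of distributions and weights indexed by $N$, and pass to a subsequence along which the probability approaches its upper limit.

\medskip\noindent\emph{1. Reduction to finitely many pairs.}
Fix $n$ with $(B+1)/\sqrt n\le\eta^2$. Draw $n$ pairs independently from $\omega$, and let $\omega'$ be their empirical distribution. For any two fixed rankings, $\E|K_\omega-K_{\omega'}|\le n^{-1/2}$. Sum these discrepancies over the $B+1$ pairs of rankings $(\hat r,r^\circ)$ and $(\hat r,r^{(b)})$. Some deterministic choice of $\omega'$ makes the expected sum at most $\eta^2$. For this choice, the sum exceeds $\eta$ with probability at most $\eta$.

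\medskip\noindent\emph{2. The limit for those pairs.}
Pass to a further subsequence along which the correlation matrix of the $n$ selected differences converges and each $\theta_e=-\sqrt N\Delta_e/s_e$ converges in $[-\infty,0]$. Pairs with limit $-\infty$ are misordered with probability tending to zero. We discard them, which can only reduce the radius.

For the remaining pairs, let $S_e^{(b)}$ be the sum of the differences in resample $b$, and write
\[
T_e=\frac{S_e}{s_e\sqrt N}=\theta_e+W_e,\qquad
\frac{S_e^{(b)}}{s_e\sqrt m}=\sqrt{\frac mN}\,T_e+W_e^{(b)}.
\]
The centered, standardized summands are bounded by $2/\sigma$, and their empirical covariance matrix converges in probability to the limiting correlation matrix. Apply the Lindeberg theorem to the data and, conditionally, to each resample. It shows that $W,W^{(1)},\dots,W^{(B)}$ converge jointly to independent Gaussian vectors with that covariance.

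The limit is thus the model of Lemma~\ref{l:gauss} with $B$ independent copies of $Z'$. The limiting statistics are almost surely nonzero, so their signs converge jointly and tie-breaking plays no role. Hence
\[
\limsup\Pr\{\zeta K_{\omega'}(\hat r,r^\circ)>\hat D_B(K_{\omega'})+\eta\}\le\eta+(1-\beta(\eta))^B\le2\eta.
\]
Combining this with step 1 completes the proof.
\end{proof}

\subsection{Near misses and the critical factor}

The next lemma needs no assumption on $J$ or on the variances.

\begin{lemma}[Rare errors are outnumbered by near misses]\label{l:far}
Let $N\ge4$ and $a>1$. Summing over the pairs with $\Delta_e>a/\sqrt N$, define
\[
V=\sum_ew_e\one\{S_e\ge0\},\qquad V^+=\sum_ew_e\one\{S_e>-4\sqrt N\}.
\]
Then $\E[V/V^+]\le16/(a-1)^2$, where $0/0=0$.
\end{lemma}

\begin{proof}
Discard pairs of weight zero. Order the others by independent exponential clocks with rates $w_e$. Given the data, $V/V^+$ is the probability that the first pair with $S_e>-4\sqrt N$ exists and has $S_e\ge0$. It suffices to bound the probability of this event for each fixed order $\prec$.

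Put $t=\sqrt N$ and
\[
F_e=\min\Bigl\{S_e+2t,\ \min_{f\prec e}(-2t-S_f)\Bigr\}.
\]
The event in question is $\bigcup_e\{F_e\ge2t\}$. The events $\{F_e>0\}$ are disjoint, and replacing one task changes $F_e$ by at most 2.

Fix $e$ and let $g=\min\{1,(F_e-t)_+/t\}$. Let $o_i$ be the oscillation of $g$ over row $i$ with the other rows fixed. If $o_i>0$, some value of that row gives $F_e>t$, so the actual value satisfies $F_e>t-2\ge0$. Thus $o_i\le(2/t)\one\{F_e>0\}$. Let $g'$ be the value of $g$ after row $i$ is redrawn. The inequality $\log x\le x-1$ gives
\[
\Ent_i(g^2)\le\frac{\Var_i(g^2)}{\E_ig^2}=\frac{\E_i[(g-g')^2(g+g')^2]}{2\E_ig^2}\le2o_i^2,
\]
and the final bound is trivial when $\E_ig^2=0$. By (F3), $\Ent(g^2)\le8\Pr(F_e>0)$.

In the other direction, Jensen's inequality gives $\Ent(g^2)\ge\E g^2\cdot\log(1/\Pr(g>0))$. Hoeffding's inequality gives
\[
\Pr(g>0)\le\Pr(S_e>-\sqrt N)\le e^{-(a-1)^2/2}.
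\]
Since $g=1$ on $\{F_e\ge2t\}$, it follows that
\[
\Pr(F_e\ge2t)\le\E g^2\le\frac{16}{(a-1)^2}\Pr(F_e>0).
\]
Summing over $e$ proves the lemma.
\end{proof}

\begin{lemma}[The bootstrap detects close comparisons]\label{l:close}
Under the hypotheses of Theorem~\ref{thm:sharp}, fix $t>0$ and put
\[
U_t=\sum_ew_e\one\{|S_e|\le t\sqrt N\},\qquad p_t=\tfrac13\Phi(-\sqrt2\,t/\sigma).
\]
Then $\Pr\{\hat D_B(K_w)<p_tU_t\}\le(1-p_t)^B+o(1)$, uniformly in $P\in\mathcal P(J_N)$ and $w$.
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to the first two sample moments of each difference. Since $\log J_N=o(N)$, a union bound shows that all empirical variances are at least $\sigma^2/2$ with probability tending to one.

Condition on such data. For a pair counted in $U_t$, the resample sum has mean at most $t\sqrt m$ in absolute value and standard deviation at least $\sigma\sqrt{m/2}$. By Berry--Esseen, each strict sign has probability at least $3p_t-3/(\sigma\sqrt m)$, which exceeds $2p_t$ for large $N$. If $U_t>0$, the share of $U_t$ reversed by a resample therefore has conditional mean at least $2p_t$. By (F1), it is at least $p_t$ with probability at least $p_t$. The $B$ resamples are conditionally independent, which gives the claim.
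\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\hat D=\hat D_B(K_w)$. For part (a), choose constants in the following order:
\begin{itemize}[nosep]
\item $\varepsilon>0$ with $c_*(1+\varepsilon)+\varepsilon\le c$, and $\eta$ with $\eta/(1-\eta)=\varepsilon p_4$;
\item $a>1$ with $16/\{\eta(a-1)^2\}\le\alpha/4$, and $t=a+\sqrt{8/\alpha}$;
\item $\varepsilon'=\min\{\alpha/4,\varepsilon p_t/2\}$, and $B_0\ge B_1(\varepsilon')$ with $(1-p_4)^{B_0}+(1-p_t)^{B_0}\le\alpha/4$.
\end{itemize}
By Lemma~\ref{l:close}, except with probability $\alpha/4+o(1)$,
\begin{equation}\label{e:U}
p_4U_4\le\hat D\qquad\text{and}\qquad p_tU_t\le\hat D.
\end{equation}
Split $K_w(\hat r,r^\circ)=L_{\rm far}+L_{\rm near}$ according to whether $\Delta_e>a/\sqrt N$.

\medskip\noindent\emph{1. Far pairs.}
By Lemma~\ref{l:far} and Markov's inequality, $V\le\eta V^+$ except with probability $\alpha/4$. Since $V^+\le V+U_4$, this and \eqref{e:U} imply
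\[
L_{\rm far}\le V\le\varepsilon p_4U_4\le\varepsilon\hat D.
\]

\noindent\emph{2. Near pairs.}
Let $W$ be their total weight, which is deterministic. We may assume that $W>0$. By Chebyshev's inequality, each near pair has $|S_e|>t\sqrt N$ with probability at most $\alpha/8$. Thus $U_t\ge W/2$ except with probability $\alpha/4$, and \eqref{e:U} then gives $\varepsilon'W\le\varepsilon\hat D$. Apply Lemma~\ref{l:add} to the weights $w_e/W$ on the near pairs. Except with a further probability $\alpha/4+o(1)$,
\[
\zeta L_{\rm near}\le\hat D+\varepsilon'W\le(1+\varepsilon)\hat D.
\]
The two steps give $K_w(\hat r,r^\circ)\le c\hat D$ outside an event of probability $\alpha+o(1)$, uniformly in $P$ and $w$. This proves part (a).

\medskip\noindent\emph{3. Sharpness.}
Fix $J$, and let the models be independent Bernoulli variables with means $\tau_j=1/2-j/N^2$. This distribution belongs to $\mathcal P(J_N)$ for large $N$. As in Lemma~\ref{l:add}, $\hat r$ and the $r^{(b)}$ converge jointly to the rankings of $Z$ and $\sqrt\rho\,Z+Z^{(b)}$, for independent standard Gaussian vectors in $\mathbb R^J$.

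In this limit, each pair is misordered with probability $1/2$. A resample reverses it with probability $\vartheta/\pi$, because the two relevant linear forms meet at angle $\vartheta$. Indicators for disjoint pairs are independent, so each count has variance $O(J^3)$. With unit weights and $J\to\infty$,
\[
K_w(\hat r,r^\circ)\Big/\binom J2\to\frac12,\qquad\hat D\Big/\binom J2\to\frac\vartheta\pi
\]
in probability. If $c<c_*$, then $c\vartheta/\pi<1/2$. Letting first $N$ and then $J$ tend to infinity proves part (b).
\end{proof}

\subsection{Witness constants}

\begin{proof}[Proof of Proposition~\ref{prop:wit}]
Call a pair \emph{inverted} if $r$ and $r^\circ$ order it differently. For (a), normalize $w$ on the inverted pairs.

For (b), take a maximal collection of disjoint inverted pairs. Removing all of their members makes the orderings agree, so the collection has at least $d(r,r^\circ)/2$ pairs. Any $r'$ reverses at most $d(r,r')$ of them relative to $r$. The uniform distribution on the collection is therefore a witness.

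For (c), we may assume that $\phi$ is nondecreasing. Write $x=\phi\circ r$ and $x^\circ=\phi\circ r^\circ$.

\medskip\noindent\emph{1. The witness.}
For each real $s$, the sets $\{j:x_j\le s<x_j^\circ\}$ and $\{h:x_h^\circ\le s<x_h\}$ have the same size, because $x^\circ$ is a rearrangement of $x$. Match them by a bijection that is piecewise constant in $s$. Every matched pair is inverted. Model $j$ is matched on an interval of length $|x_j-x_j^\circ|$, which lies on one side of $x_j$.

Choose $y\ge0$ of dual norm 1 with $\sum_jy_j|x_j-x_j^\circ|=d(r,r^\circ)$. Give each pair $\{j,h\}$ the mass $y_j+y_h$ times the length of the set of $s$ at which it is matched. The total mass is $d(r,r^\circ)$. Let $\omega$ be the normalized mass.

\medskip\noindent\emph{2. The mass that $r'$ reverses.}
Put $x'=\phi\circ r'$ and $a_j=|x_j'-x_j|$, and let $I_j$ be the closed interval between $x_j$ and $x_j'$. Let $\ell_j$ be the length of the set of $s$ at which $j$ belongs to a matched pair that $r'$ reverses relative to $r$. The reversed mass is $\sum_jy_j\ell_j\le\|\ell\|$. If $j$ and $h$ are matched at $s$ and are reversed, then
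\begin{equation}\label{e:cross}
|s-x_j|\le|x_h-x_j|\le a_j+a_h\qquad\text{and}\qquad s\in I_j\cup I_h.
\end{equation}
The first relation gives $\|\ell\|_\infty\le2\|a\|_\infty$. The second gives $\|\ell\|_1\le2\|a\|_1$, because the pairs matched at $s$ are disjoint.

For a general norm, fix a set $T$ of $t$ models. Let $H$ index the $t$ largest entries of $a$, and let $a_{(t)}$ be the smallest of those entries. Points with $|s-x_j|\le a_j+a_{(t)}$ contribute at most $a_j+a_{(t)}$ to $\ell_j$. At any other contributing point, \eqref{e:cross} shows that the partner $h$ lies in $H$ and that $s\in I_h$. Each $h$ has at most one partner at $s$, so
\[
\sum_{j\in T}\ell_j\le\sum_{j\in T}a_j+t\,a_{(t)}+\sum_{h\in H}a_h\le3\sum_{h\in H}a_h.
\]
By (F4), $\|\ell\|\le3\|a\|=3d(r,r')$.
\end{proof}

\subsection{General ranking distances}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A witness for $(\hat r,r^\circ)$ depends on the data, so Lemma~\ref{l:add} does not apply to it. We show that if stable errors have appreciable probability, then an appreciable share of them lies near one deterministic ranking.

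Put $\varepsilon=(\alpha/4)^8/3$, $B_1=B_1(\varepsilon)$, and $\beta=\min\{\alpha/24,1/(2B_1)\}$. Choose $B_0\ge B_1$ with $(1-\beta)^{B_0}\le\alpha/2$. Suppose that, for some $B\ge B_0$, the failure probability exceeds $\alpha$ along a sequence of instances with $N\to\infty$. Write $L=d(\hat r,r^\circ)$ and $\eta=1/(40\kappa)$. The event
\[
A=\bigl\{L>0,\ {\Pr}_*\{d(\hat r,r^*)\le\eta L\}\ge1-\beta\bigr\}
\]
has probability at least $\alpha/2$, because outside $A$ the conditional failure probability is at most $(1-\beta)^B$.

\medskip\noindent\emph{1. Three rankings that each ignore a block.}
Split the task indices into three blocks of size at most $\lceil N/3\rceil$. The number of tasks omitted by a resample has mean at least $N(1-1/N)^N$ and variance at most $N$. Since $1/e>1/3$, it exceeds $\lceil N/3\rceil$ with probability tending to one.

A resample ranking is determined by the data, a vector of multiplicities, and a priority order. By averaging, for large $N$ there are a fixed priority order and a fixed multiplicity vector with at least $\lceil N/3\rceil$ zeros whose ranking $R$ satisfies
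\[
\Pr(A\cap\{d(\hat r,R)>\eta L\})\le2\beta.
\]
Both $A$ and $\hat r$ are symmetric in the rows, so permuting the multiplicities does not change this probability. We obtain three such rankings $R_1,R_2,R_3$, where $R_i$ does not depend on block $i$. The event
\[
A'=A\cap\{d(\hat r,R_i)\le\eta L\text{ for }i=1,2,3\}
\]
has probability at least $\alpha/2-6\beta\ge\alpha/4$.

\medskip\noindent\emph{2. Localization.}
Put $q=(1+\eta)/(1-\eta)$. If two data sets $y,y'\in A'$ differ only in block $i$, they share $R_i$. Hence $d(\hat r(y),\hat r(y'))\le\eta\{L(y)+L(y')\}$. The triangle inequality then gives
\[
L(y')\le qL(y),\qquad d(\hat r(y),\hat r(y'))\le(q-1)L(y).
\]

Draw two independent data sets, and form the eight hybrids that take each block from one or the other. Applying Cauchy--Schwarz once for each block shows that all eight lie in $A'$ with probability at least $\Pr(A')^8$. On this event, three block replacements within $A'$ lead from the first data set to the second. Fix a suitable value of the first data set, and let $r_0$ be its ranking. Then $L_0=d(r_0,r^\circ)>0$, and
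\[
A''=A\cap\{d(r_0,\hat r)\le(q^3-1)L_0\}
\]
has probability at least $(\alpha/4)^8$.

\medskip\noindent\emph{3. Contradiction.}
On $A''$ we have $L\le q^3L_0$. With conditional probability at least $1-B_1\beta\ge1/2$, the first $B_1$ resamples all lie within $\eta q^3L_0$ of $\hat r$. The function $q^3-1$ is convex in $\eta$ and vanishes at zero, and $(41/39)^3<1.162$. Thus $\kappa(q^3-1)\le0.162$ and $\kappa\eta q^3\le0.03$.

Let $\omega$ be a witness for $(r_0,r^\circ)$. It is deterministic, and $K_\omega(r_0,r^\circ)=1$. With probability at least $(\alpha/4)^8/2=3\varepsilon/2$, we have $K_\omega(r_0,\hat r)\le0.162$ and $K_\omega(r_0,r^{(b)})\le0.192$ for all $b\le B_1$. On this event,
\[
\zeta K_\omega(\hat r,r^\circ)\ge0.419>0.354+\varepsilon\ge\hat D_{B_1}(K_\omega)+\varepsilon.
\]
This contradicts Lemma~\ref{l:add}.
\end{proof}

\subsection{Finite-sample bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
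We first couple $M$ resamples so that they use disjoint tasks. Permute the tasks uniformly at random and take $M$ consecutive groups of size $m$. Independently for each group, draw $m$ indices with replacement from $\{1,\dots,N\}$, keep only the list of positive multiplicities, and assign those multiplicities to the first tasks of the group. With independent tie-breaking, this defines rankings $R_1,\dots,R_M$. Given the data, each has the law of $r^*$. Unconditionally, they are i.i.d.

\medskip\noindent\emph{1. Part (a).}
If $d(R_1,r^\circ)>0$, let $\omega$ be a witness for $(R_1,r^\circ)$ and set $H_b=K_\omega(R_1,R_b)$ for $b\ge2$. This is the witness mass that $R_b$ orders correctly. Otherwise, set $H_b=1$. Given $R_1$, the variables $H_b$ are independent, lie in $[0,1]$, and have means at least $p$.

Let $\bar H$ be the conditional expectation of their average given the data. For $\lambda>0$, Jensen's inequality gives
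\[
\E e^{-\lambda(M-1)\bar H}\le(1-p+pe^{-\lambda})^{M-1}.
\]
Optimizing the Chernoff bound yields $\Pr(\bar H\le u)\le e^{-(M-1)\kl(u,p)}$. For every ranking $r$,
\[
H_b\,d(r,r^\circ)\le d(r,R_1)+\kappa\,d(R_1,R_b)\le(\kappa+1)d(r,R_1)+\kappa\,d(r,R_b).
\]
Taking conditional expectations gives $\bar H\,d(r,r^\circ)\le(2\kappa+1)\E_*d(r,r^*)$, which proves (a).

\medskip\noindent\emph{2. Part (b).}
Order the pairs of positive weight by exponential clocks, as in Lemma~\ref{l:far}. Label a ranking by its first misordered pair, if there is one. Fix the clocks, and let $\hat p_e$ be the bootstrap probability of label $e$. The means $\bar p_e=\E\hat p_e$ satisfy $\bar p_e\le1/2$ and $\sum_e\bar p_e\le1$. Put $C=\{(1+e^\lambda)/2\}^M$. The coupling, Jensen's inequality, and convexity in $\bar p_e$ give
\[
\E e^{\lambda M\hat p_e}\le\{1+\bar p_e(e^\lambda-1)\}^M\le1+2\bar p_e(C-1).
\]
Consequently,
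\[
\E e^{\lambda M\max_e\hat p_e}\le1+\sum_e\bigl(\E e^{\lambda M\hat p_e}-1\bigr)\le2C.
\]
Let $Q$ be the average of $\max_e\hat p_e$ over the clocks. Jensen's inequality and the Chernoff bound give $\Pr(Q\ge1-u)\le2e^{-M\kl(u,1/2)}$.

Now let $\mathcal E$ and $\mathcal E^*$ be the sets of pairs misordered by $r$ and $r^*$, and suppose that $w(\mathcal E)>0$. The two rankings have the same label with clock probability $w(\mathcal E\cap\mathcal E^*)/w(\mathcal E\cup\mathcal E^*)$. Hence
\[
Q\ge\E_*\frac{w(\mathcal E\cap\mathcal E^*)}{w(\mathcal E\cup\mathcal E^*)}\ge1-\frac{\E_*K_w(r,r^*)}{K_w(r,r^\circ)}.
\]
On $\{Q<1-u\}$, this proves (b) for all $r$ at once.

\medskip\noindent\emph{3. Part (c).}
Let $n_i$ be the multiplicities in a resample. For pass/fail scores, condition on these and on the set of tasks with $X_{ie}\ne0$. The nonzero differences are independent signs, each negative with the same probability, which is at least $1/2$. The chance of ordering the pair correctly is nondecreasing in that probability. It equals $1/2$ for fair signs, by symmetry and random tie-breaking.

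For bounded scores, apply Berry--Esseen conditionally on the multiplicities. Since $\sum_in_i^2\ge m$ and $\E|X_{ie}-\E X_{ie}|^3\le2s_e^2$,
\[
\Pr\Bigl(\sum_in_iX_{ie}<0\Bigr)\ge\frac12-\frac{2\,\E\sum_in_i^3}{\sigma m^{3/2}}.
\]
Finally, $\E\sum_in_i^3\le m(1+3m/N+m^2/N^2)\le3m$ for $m\le N/2$.
\end{proof}

\subsection{Size of the bootstrap distance}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
For (a), apply Hoeffding's lemma first to the resample given the data and then to the data. The centered resample mean of $X_{ie}$ is sub-Gaussian with variance proxy $1/m+1/N=1/n$. Each of $\hat r,r^{(1)},\dots,r^{(B)}$ thus misorders $e$ with probability at most $e^{-n\Delta_e^2/2}$. The pair contributes to the radius only if one of them misorders it.

For (b), the limit in Lemma~\ref{l:add} gives $F(\theta,\rho)=\Pr\{T(\sqrt\rho\,T+W)<0\}$, where $T\sim\mathcal N(-\theta,1)$ and $W\sim\mathcal N(0,1)$ are independent. In the coordinates $(T,W)=\pm s(\sin\psi,-\cos\psi)$, with $s>0$ and $0\le\psi<\pi$, this event is $0<\psi<\vartheta$. Therefore
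\[
c_*(\rho)F(\theta,\rho)=\frac{e^{-\theta^2/2}}{2\vartheta}\int_0^\vartheta\int_0^\infty se^{-s^2/2}\cosh(s\theta\sin\psi)\,ds\,d\psi.
\]
The inner integral is nondecreasing in $\psi\in[0,\pi/2]$, and strictly increasing if $\theta>0$. Its average over $[0,\vartheta]$ has the same property in $\vartheta$, and $\vartheta$ decreases with $\rho$.

At $\rho=1$, symmetry of $W$ gives $2F(\theta,1)=\Pr(|W|>|T|)=\Pr\{(T+W)(T-W)<0\}$. The two factors are independent $\mathcal N(-\theta,2)$ variables, so this probability is $2q(1-q)$.
\end{proof}

\section{Extended Related Work}\label{app:related}

\paragraph{Ranks and sign errors.}
Rank verification tests whether a winner or a top-$k$ set is entirely correct \citep{hf19,gfh25}. Our bounds concern the number of errors when it is not. \citet{hs23} bound numbers of positive and negative parameters, mainly under independence of the test statistics. \citet{lop22} bound sign errors by disagreement with an independent replicate, and \citet{kbw24} build confidence regions from median-unbiased estimates on disjoint subsamples. The proof of Theorem~\ref{thm:finite}(a) uses the same principle as these last two papers, together with the averaging over disjoint blocks of \citet{hoe63}. That argument requires $N/m$ to be large for a high confidence level. Theorems~\ref{thm:sharp} and~\ref{thm:general} include the standard bootstrap, whose resamples overlap heavily.

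\paragraph{Tools.}
The separation of common factors in Lemma~\ref{l:gauss} follows the principal factor approximation of \citet{fhg12}. Lemma~\ref{l:one} is a rotation argument of the kind used by \citet{ko12}. Ordering pairs by random clocks is a weighted form of the min-wise hashing of \citet{bro97}, and the estimate for each pair in Lemma~\ref{l:far} uses the entropy method \citep{blm13}. The eight hybrids in Theorem~\ref{thm:general} are handled by the box form of Cauchy--Schwarz \citep{gow06}. Proposition~\ref{prop:wit}(c) is in the spirit of the comparison between the footrule and Kendall's distance by \citet{dg77}.

\end{document}
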